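# Hierarchical Angular Separation Is Typical of Unconstrained CLIP Embeddings That Fit Their Captions

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLIP loss compares texts only with images. Nevertheless, CLIP text embeddings approximately satisfy *Hierarchical Angular Separation* (HAS): a concept is closer to its descendants than to off-branch concepts. Nguyen, Ding, MacDonald and Vidal explain this as transfer from frozen, hierarchically arranged images. We prove a second mechanism, which needs no prior image geometry: HAS occupies almost all the volume of the solution set.

We treat all $n$ text and image embeddings as free unit vectors in $\mathbb R^d$ and sample uniformly among those that fit the captions. Suppose fitting means text-to-image retrieval with a margin $\kappa$ at most half the best possible. On any taxonomy of height $H$, with high probability HAS then fails at fewer than $\delta n$ concepts once $d\ge C(H/\kappa\delta)^{10}\log n$. Taking $\delta=1/n$ gives exact HAS.

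We prove two results for the normalized symmetric InfoNCE loss at small excess loss. First, on large datasets with polylogarithmically many equally likely captions per image, polylogarithmic dimension and inverse temperature suffice for text similarity to detect which captions share images. This holds outside a small exceptional set containing the broad concepts. Second, on every fixed taxonomy, exact HAS is typical when the inverse temperature and then the dimension are large enough.

## 1 Introduction

Contrastive Language-Image Pretraining (CLIP) [2] places images and captions on a common sphere and rewards high similarity between matching pairs. No term of its objective involves two captions. The angles between captions nevertheless carry semantic information.

Nguyen et al. [1] made this precise for taxonomies. They introduced Hierarchical Angular Separation (HAS), which asks that `dog` be closer to `labrador` than to `cat`, and found that text embeddings acquire it approximately during pretraining. They proved that HAS passes from image prototypes to optimal text embeddings when the images are frozen and already hierarchical, and a ridge penalty replaces normalization. For InfoNCE, the penalty must be large. They leave open the normalized objective, joint training, and the route from approximate to exact HAS.

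Their explanation traces one hierarchy back to another. We ask a prior question: *if we know only that an embedding fits its captions, should we expect it to be hierarchical?*

Fitting the captions does not force HAS, since an embedding can retrieve perfectly and have a 100% violation rate at every non-root internal concept. We show that such embeddings are exponentially rare. The least constrained way for `dog` to retrieve its images is to combine image vectors, with positive weights on dogs and negative weights elsewhere, and to put its remaining norm in an unrelated direction. The caption `labrador` scores highly where those weights are positive, and `cat` scores highly where they are negative. The difficulty is to justify this picture when the images are also free, the tree is irregular, and there are far more vectors than dimensions.

**Paper Contributions.** All results concern free unit-norm features.

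1. **A counting principle in low dimension.** We compare a random solution with the feasible Gram matrix of largest determinant. The comparison applies when $d$ is only polylogarithmic in $n$, although every sampled Gram matrix is then singular.
2. **Exact geometry and typical HAS on every tree.** Under a retrieval margin constraint, the maximum-determinant matrix is described by an electrical network on the taxonomy. Its text cosines are positive for nested concepts and negative for disjoint ones. This gives the bound in the abstract for margins up to half the optimum (Theorem 4.2).
3. **Guarantees for the CLIP loss.** At small excess loss and low temperature, typical solutions separate overlapping from disjoint captions, apart from a small set that includes the broad ones. This needs no tree, and also holds for Langevin training at equilibrium at a specified noise level (Theorem 4.4). In an iterated limit, exact HAS is typical on every fixed taxonomy (Theorem 4.6).

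## 2 Related Work

**Geometry of Hierarchical Representations.** Park et al. [3] describe hierarchies through orthogonality relations, and Nava and Wyart [4] derive hierarchical spectra from word co-occurrence. In the unconstrained features model [5], Zhao et al. [6] analyze the regularization path of next-token prediction. They prove under symmetry assumptions that the centered support matrix solves the max-margin problem, and they propose support overlap as a proxy for similarity. Both objects reappear below. These analyses, like [1], concern particular representations, whereas we describe almost every solution.

**Embeddings for Retrieval.** Low-dimensional embeddings exist for hierarchical retrieval [7], and Bangachev et al. [8] attain a nearly optimal margin $m$ in dimension $O(m^{-2}\log n)$. Existence results leave the angles within a modality undetermined. Mistretta et al. [9] study this freedom empirically in CLIP.

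**Volumes and Maximum Determinants.** Studying learning through the volume of solutions goes back to Gardner [10]. Maximum-determinant completions and their sparse inverses are due to Dempster [11]. Closest to our method, Csikvári and Szegedy [12] prove a determinant large deviation principle for random unit vectors, and Yang et al. [13] obtain log-determinant objectives for wide Bayesian networks. Both limits fix the number of vectors and send the dimension to infinity. Our upper volume bound adapts Csiszár's argument for convex sets [14]. We combine it with a row-wise stability estimate to reach $d\ll n$.

**Electrical Networks.** Our sign argument is an instance of Duffin's observation that current directions in series-parallel networks do not depend on the resistances [15]. We also use the maximum principle and Rayleigh's law that raising resistances cannot raise an effective conductance [16].

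## 3 Hierarchical Angular Separation and Caption Fit

### 3.1 Definition of Hierarchical Angular Separation

**Hierarchy.** There are $N$ images and $M$ captions, and $n=M+N$. We identify a caption $u$ with the nonempty set of images it matches. Distinct captions may match the same set.

A *taxonomy* is a rooted tree whose root has at least two children and whose leaves partition the images into nonempty classes. Each node matches the images below it. An *anchor* is a node that is neither the root nor a leaf. A node $w$ is *off-branch* for $u$ if $u\cap w=\emptyset$. We impose no balance or degree condition.

**Embeddings.** An embedding assigns unit vectors $a_u,z_x\in\mathbb R^d$ to the captions and images. Its $n\times n$ Gram matrix $G$ is a *correlation matrix*, meaning positive semidefinite with unit diagonal.

**Definition 3.1 (HAS [1]).** The *violation rate* at an anchor $u$ is the fraction of off-branch nodes $w$ with
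$$G_{uw}\ge\min_{v\in\mathrm{Desc}(u)}G_{uv}.$$
HAS *holds at $u$* if this rate is zero. It holds *exactly* if it holds at every anchor.

### 3.2 Fitting the Captions Does Not Force HAS

Take the non-root nodes as captions, and let $H$ be the height of the tree. An embedding *retrieves with margin $\kappa$* if
$$G_{ux}-G_{uy}\ge\kappa\qquad\text{for every caption }u,\ x\in u,\ y\notin u. \tag{1}$$
Let $\kappa_*\le2$ be the largest margin attainable in any dimension. Taking the $a_u$ orthonormal and $z_x\propto\sum_{u\ni x}a_u$ shows that $\kappa_*\ge H^{-1/2}$. Throughout, $C$ denotes a sufficiently large universal constant.

**Proposition 3.2 (Correct Retrieval without Hierarchy).** If $0<\kappa\le\kappa_*/3$ and $d\ge C\kappa^{-2}\log n$, some embedding satisfies (1) and has violation rate 100% at every anchor.

The proof is in Appendix C.4.

## 4 Provable Hierarchical Angular Separation in Typical Embeddings

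### 4.1 Setup and Notation

Let $\sigma$ be the law of $n$ independent uniform unit vectors. It models a random initialization with no structure in either modality. A *uniformly random solution* is a sample from $\sigma$ conditioned on a fitting criterion.

Our criteria are convex in $G$ and involve only caption–image entries. Let $G^*$ be the feasible correlation matrix of largest determinant, with no restriction on rank. Differentiating in the unconstrained entries gives
$$G^*=\begin{pmatrix}G^{\rm txt}&L\\L^\top&G^{\rm img}\end{pmatrix},\qquad \Theta:=(G^*)^{-1}=\begin{pmatrix}D&-R\\-R^\top&E\end{pmatrix},\qquad D,E\text{ diagonal}. \tag{2}$$
We write $B_{ux}=\mathbf 1[x\in u]$ and use $\|\cdot\|_\infty$ for the entrywise maximum norm. For each criterion we analyze $G^*$ and then pass to random solutions by a shared counting argument (Appendix B).

### 4.2 Retrieval Margin Analysis

**Proposition 4.1 (Maximum-Determinant Geometry).** For every taxonomy and $0<\kappa<\kappa_*$, the matrix $G^*$ satisfies every constraint in (1) with equality. There are weights $c_{xy}=c_{yx}>0$ on pairs of distinct images such that, with $c(A,A')=\sum_{x\in A,\,y\in A'}c_{xy}$,
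$$G^*_{uv}=\kappa^2c(v,u^c)>0\quad(v\in\mathrm{Desc}(u)),\qquad G^*_{uw}=-\kappa^2c(u,w)<0\quad(w\text{ off-branch}). \tag{3}$$

Thus the hyperplane orthogonal to a concept separates its descendants from its off-branch concepts. Random solutions inherit the resulting ordering.

**Theorem 4.2 (Typical HAS under a Retrieval Margin).** Fix any taxonomy, $0<\kappa\le\kappa_*/2$ and $\delta\in(0,1]$. Suppose
$$d\ge C\Big(\frac H{\kappa\delta}\Big)^{10}\log n.$$
Draw an embedding uniformly among those satisfying (1). With probability at least $1-e^{-n\sqrt d}$, HAS fails at fewer than $\delta n$ anchors. In particular, for $\delta=1/n$ it holds exactly.

Both proofs are in Appendix C. The margin $\kappa=1/(2\sqrt H)$ is always admissible, and with it polynomial dimension gives exact HAS on every taxonomy. On a complete $b$-ary tree with one image per leaf and $H\ge2$, there are at least $n/(3b)$ anchors. Dimension $O(\delta^{-10}\log^{16}n)$ then gives HAS at all but a $3b\delta$ fraction of them.

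### 4.3 InfoNCE Loss Analysis

We now allow any family of captions, including overlapping attributes and crossing taxonomies.

**Assumption 4.3 (Caption coverage).** The joint law $P$ of captions and images has uniform image marginal. It satisfies $P(u,x)=0$ for $x\notin u$ and $P(u,x)\ge1/(HN)$ for $x\in u$.

Here $H$ is a parameter, and the assumption implies that each image matches at most $H$ captions. It holds when each image draws its caption uniformly from at most $H$ matching ones. Put $p_u=\sum_xP(u,x)$. At inverse temperature $\beta$, define
$$Q^{\rm t}(u,x)=\frac{p_ue^{\beta G_{ux}}}{\sum_ye^{\beta G_{uy}}},\qquad Q^{\rm i}(u,x)=\frac1N\frac{p_ue^{\beta G_{ux}}}{\sum_vp_ve^{\beta G_{vx}}},$$
$$\mathcal L(G)=\tfrac12\mathrm{KL}(P\|Q^{\rm t})+\tfrac12\mathrm{KL}(P\|Q^{\rm i}).$$
This *excess loss* is the large-batch symmetric InfoNCE loss of CLIP minus its information-theoretic lower bound. Negatives come from the marginals, so false negatives are included.

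**Theorem 4.4 (Typical Caption Geometry under InfoNCE).** Suppose Assumption 4.3 holds and $N\ge3$. Fix $\xi\in(0,1)$ and set
$$K=\frac{H\log N}\xi,\qquad \kappa=\frac{\log N}\beta,\qquad \delta=\frac{26\,\xi H}{\log N},\qquad \tau_0=\frac{16H\kappa^2N}\xi.$$
Assume $\min(N,\beta)\ge K^{40}$ and $d\ge C\beta^{17}$. Draw an embedding in either of two ways:

- **(U)** uniformly from $\{\mathcal L\le\xi\}$;
- **(G)** from the Gibbs law proportional to $e^{-d\tau_0\mathcal L/2}\sigma$, whose mean excess loss is at most $2\xi$.

With probability at least $1-e^{-n\sqrt d}$, there is an exceptional set of at most $\delta N$ captions, containing every caption with more than $K^2$ images, such that all distinct captions $u,v$ outside it satisfy
$$G_{uv}\ge\frac{\kappa^2}5\,|u\cap v|\quad\text{if }u\cap v\ne\emptyset,\qquad |G_{uv}|\le\frac{\kappa^2}K\quad\text{if }u\cap v=\emptyset.$$

The hypotheses force $K\ge200$, so the two cases are separated. The law (G) is the equilibrium of Langevin training, that is, gradient flow of $\mathcal L$ in both modalities with Brownian noise of variance $4/(d\tau_0)$ per unit time. On a product of spheres this diffusion converges to its equilibrium from every initialization.

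**Corollary 4.5 (Mean Violation Rate).** In Theorem 4.4, let the captions be the nodes of a taxonomy with at least one anchor, one image per leaf, and between $2$ and $b$ children per internal node. On the event of the theorem, the violation rate averaged over anchors is at most $3bH\delta$.

*Proof.* At most $H\delta N$ anchors have an exceptional node in their subtree, and there are at least $N/(2b)$ anchors. Every other anchor has at least $N-K^2\ge N/2$ off-branch nodes, of which only the exceptional ones can violate HAS. The mean is therefore at most $2bH\delta+2\delta$. ∎

For complete trees of fixed degree with uniform captions along each path, take $\xi=(\log N)^{-2}$. The mean violation rate is then $O(1/\log N)$, with $\beta$ and $d$ polylogarithmic in $N$. Larger parameters also give HAS at the broad concepts.

**Theorem 4.6 (Exact HAS under InfoNCE).** Fix any taxonomy, with all nodes including the root as captions, and any $P$ satisfying Assumption 4.3. There is $\xi_0>0$ such that the following holds for every $\xi\in(0,\xi_0)$ and every $\beta\ge\beta_0(\xi)$. A uniform sample from $\{\mathcal L\le\xi\}$ satisfies HAS exactly with probability tending to one as $d\to\infty$.

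Theorems 4.4 and 4.6 are proved in Appendix D.

*Remark 4.7 (Non-uniform sampling).* In Theorems 4.2 and 4.4, any law with density at most $e^{n\sqrt d/2}$ relative to the stated one satisfies the same conclusion with probability at least $1-e^{-n\sqrt d/2}$.

**Limitations.** The results describe volume and equilibrium. They give no mixing time and do not cover noiseless gradient descent or constrained encoders. The loss is a population loss, in which each image occurs with all its captions. The exponents are unoptimized and give no numerical guarantee at ImageNet scale. In polylogarithmic dimension, the exceptional sets may contain every broad concept. We establish HAS only for text and do not explain its presence in raw pixels.

## 5 Conclusion

When both modalities are free, text embeddings can become hierarchical without inheriting any image geometry. In the regimes above, almost every embedding that fits hierarchical captions satisfies HAS, at most concepts in low dimension and at all concepts in high dimension. Observing HAS in text therefore does not by itself establish transfer from pre-existing image structure. Whether broad concepts typically satisfy HAS in polylogarithmic dimension remains open.

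## References

[1] N. Nguyen, T. Ding, L. E. MacDonald, R. Vidal. Provable cross-modal transfer of hierarchical concept structure in CLIP embeddings. arXiv:2611.17671, 2026.

[2] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[3] K. Park, Y. J. Choe, Y. Jiang, V. Veitch. The geometry of categorical and hierarchical concepts in large language models. ICLR, 2025.

[4] A. Nava, M. Wyart. Hierarchical concept geometry in language models emerges from word co-occurrence. arXiv:2605.23821, 2026.

[5] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 2022.

[6] Y. Zhao, T. Behnia, V. Vakilian, C. Thrampoulidis. Implicit geometry of next-token prediction. arXiv:2408.15417, 2024.

[7] C. You et al. Hierarchical retrieval: the geometry and a pretrain-finetune recipe. arXiv:2509.16411, 2025.

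[8] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[9] M. Mistretta et al. Cross the gap: exposing the intra-modal misalignment in CLIP via modality inversion. ICLR, 2025.

[10] E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 1988.

[11] A. Dempster. Covariance selection. *Biometrics*, 1972.

[12] P. Csikvári, B. Szegedy. On Sidorenko's conjecture for determinants and Gaussian Markov random fields. arXiv:1801.08425, 2018.

[13] A. Yang et al. A theory of representation learning gives a deep generalisation of kernel methods. ICML, 2023.

[14] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.

[15] R. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.*, 1965.

[16] P. Doyle, J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.

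## A Supporting Lemmas

**Lemma A.1 (Volume bounds).**

(a) If $S\succ0$ is a correlation matrix, $0<r\le1$ and $d\ge Cr^{-2}\log n$, then
$$\log\sigma(\|G-S\|_\infty\le r)\ge\tfrac d2(\log\det S-2rn).$$

(b) Let $\psi\ge0$ be bounded with $\int\psi\,d\sigma>0$, and let $\mathbb E_\psi$ denote expectation under the law proportional to $\psi\sigma$. For some $\theta\in(0,1/d]$, the matrix $\hat G=(1-\theta)\mathbb E_\psi G+\theta I$ satisfies
$$\log\int\psi\,d\sigma\le\mathbb E_\psi\log\psi+\tfrac d2\log\det\hat G.$$

*Proof.* Multiply the $n$ unit vectors by independent radii $\zeta_i$ with $d\zeta_i^2\sim\chi^2_d$. Under $\sigma$ this gives independent $\mathcal N(0,I/d)$ vectors with Gram matrix $\Gamma_{ij}=\zeta_i\zeta_jG_{ij}$. The function
$$\ell_S=(\det S)^{-d/2}\exp\big(-\tfrac d2\operatorname{tr}((S^{-1}-I)\Gamma)\big)$$
is the density of a tilted law under which the $d$ coordinate slices are independent $\mathcal N(0,S/d)$.

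(a) Under the tilted law, $\Gamma_{ij}$ averages $d$ independent products of standard Gaussians with correlation $S_{ij}$. Also $d\operatorname{tr}(S^{-1}\Gamma)\sim\chi^2_{dn}$. By Bernstein's inequality and a union bound, with probability at least $1/2$,
$$\|\Gamma-S\|_\infty\le r/2\qquad\text{and}\qquad\operatorname{tr}(S^{-1}\Gamma)\ge(1-r/2)n.$$
On this event $|\zeta_i\zeta_j-1|\le r/2$, so $\|G-S\|_\infty\le r$. Moreover $\ell_S\le(\det S)^{-d/2}e^{drn/2}$. Changing measure and using $e^{drn/2}\ge2$ gives the claim.

(b) Take $\theta=\operatorname{Var}\zeta_1$, which is at most $1/d$ by the Gaussian Poincaré inequality. Keeping the radii independent, we have $\mathbb E_\psi\Gamma=\hat G\succ0$. Hence $\mathbb E_\psi\log\ell_{\hat G}=-\frac d2\log\det\hat G$. Since $\ell_{\hat G}$ is a density,
$$1\ge\Big(\int\psi\,d\sigma\Big)\,\mathbb E_\psi[\ell_{\hat G}/\psi].$$
Jensen's inequality finishes the proof. ∎

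For positive definite correlation matrices $G^*,\hat G$ and $\Theta=(G^*)^{-1}$, define
$$\operatorname{Div}(\hat G\|G^*)=\operatorname{tr}(\Theta\hat G)-n-\log\det(\Theta\hat G).$$
Let $h_1,\dots,h_n\in\mathbb R^n$ be the columns of $(G^*)^{1/2}$. We also denote them by $a_u^*$ and $z_x^*$.

**Lemma A.2 (Row-wise stability).** The matrix $T=(\Theta^{1/2}\hat G\Theta^{1/2})^{1/2}$ satisfies $\langle Th_i,Th_j\rangle=\hat G_{ij}$. For every vector $f$ and every index $j$,
$$|\langle Tf,Th_j\rangle-\langle f,h_j\rangle|\le2\|(T-I)f\|. \tag{4}$$
If the Gram matrix of a family $(f_k)$ has operator norm at most $A$, then
$$\sum_k\|(T-I)f_k\|^2\le A\operatorname{Div}(\hat G\|G^*). \tag{5}$$
Consequently, for every index set $J$,
$$\sum_{i\in J}\max_j(\hat G_{ij}-G^*_{ij})^2\le4\|G^*_{JJ}\|_{\rm op}\operatorname{Div}(\hat G\|G^*). \tag{6}$$

*Proof.* The Gram identity follows from the definition of $T$. The difference in (4) equals $\langle(T-I)f,(T+I)h_j\rangle$, and both $h_j$ and $Th_j$ are unit vectors. If $\nu_i$ are the eigenvalues of $T$, then
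$$\operatorname{Div}(\hat G\|G^*)=\sum_i(\nu_i^2-1-2\log\nu_i)\ge\sum_i(\nu_i-1)^2=\|T-I\|_F^2.$$
This gives (5). Combining (4) and (5) gives (6). ∎

**Lemma A.3 (Text decomposition).** Suppose $\Theta$ has the form (2), and put $\rho=D^{-1}R$. The vector
$$\eta_u=a_u^*-\sum_y\rho_{uy}z_y^*$$
has squared norm $1/D_u$. It is orthogonal to every $z_y^*$, and to $a_v^*$ and $\eta_v$ for $v\ne u$. Moreover $D_u,E_x\ge1$.

*Proof.* We have $\eta_u=D_u^{-1}\sum_j\Theta_{uj}h_j$, so $\langle\eta_u,h_j\rangle=\mathbf 1[j=u]/D_u$. This gives the norm and the orthogonality relations. Since $\eta_u$ is an orthogonal projection of a unit vector, $D_u\ge1$. The argument for $E_x$ is symmetric. ∎

## B Shared Counting Argument

Let $\pi\propto\psi\sigma$ with $\psi\ge0$ bounded, let $G^*\succ0$ be a correlation matrix, and let $\epsilon>0$. We use three conditions:

- **(C1)** $\log\psi\le\frac d2(n-\operatorname{tr}\Theta G)$ for every embedding.
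- **(C2)** $\log\int\psi\,d\sigma\ge\frac d2(\log\det G^*-\epsilon n)$.
- **(C3)** $\operatorname{tr}\Theta\le2n$ and $\epsilon d\ge\sqrt d+\log(2n+1)$.

Call a correlation matrix $\hat G\succ0$ *competitive* if
$$\operatorname{Div}(\hat G\|G^*)\le4\epsilon n\qquad\text{and}\qquad\log\det\hat G\ge\log\det G^*-3\epsilon n-\tfrac2d\sup\log\psi.$$

**Lemma B.1 (From samples to competitive matrices).** Assume (C1)–(C3). Fix numbers $g_{ij}$ and $\gamma>0$. With $\pi$-probability at least $1-e^{-n\sqrt d}$, the following holds for every set $\mathcal M$ of pairs $(i,j)$ with distinct first coordinates. If $|G_{ij}-g_{ij}|\ge\gamma$ on $\mathcal M$, then some competitive $\hat G$ has $|\hat G_{ij}-g_{ij}|\ge\gamma-1/d$ on $\mathcal M$.

*Proof.* There are at most $(2n+1)^n$ choices of $\mathcal M$ together with a sign $s_{ij}$ for each pair. Each choice defines an event
$$A=\{s_{ij}(G_{ij}-g_{ij})\ge\gamma\text{ for all }(i,j)\in\mathcal M\}.$$
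By (C3), the events with $\pi(A)<e^{-\epsilon nd}$ have total probability at most $e^{-n\sqrt d}$.

For any other event, apply Lemma A.1(b) to $\psi\mathbf 1_A$. The mean $\bar G=\mathbb E_\pi[G\mid A]$ satisfies the linear inequalities defining $A$, and $\|\hat G-\bar G\|_\infty\le1/d$. By (C2),
$$\log\det G^*-3\epsilon n\le\tfrac2d\mathbb E_\pi[\log\psi\mid A]+\log\det\hat G.$$
This gives the determinant condition. By (C1), the first term on the right is at most $n-\operatorname{tr}\Theta\bar G$. Finally,
$$\operatorname{tr}\Theta\hat G\le\operatorname{tr}\Theta\bar G+\operatorname{tr}\Theta/d\le\operatorname{tr}\Theta\bar G+\epsilon n,$$
which gives the divergence condition. ∎

## C Proofs for the Retrieval Margin Analysis

Let $\varphi(\kappa)$ be the largest log-determinant of a correlation matrix satisfying (1). This function is concave and nonpositive. Mixing a matrix of margin $\kappa_*$ with $I$ gives
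$$\varphi(\kappa)\ge n\log(1-\kappa/\kappa_*). \tag{7}$$

### C.1 Proof of Proposition 4.1

**Step 1: Solve the problem with equality constraints.** Let $\kappa_e$ be the supremum of the margins for which some positive definite correlation matrix satisfies all of (1) with equality. It is positive, as the matrix with identity diagonal blocks and cross block $\kappa B$ shows for small $\kappa$. Mixing with $I$ shows that every $\kappa<\kappa_e$ is attainable.

Fix $0<\kappa<\kappa_e$, and for now let $G^*$ maximize the determinant under the equalities. Then $L=\kappa B+q\mathbf 1^\top$ for some vector $q$. Stationarity gives (2), and differentiating in $q$ gives $R\mathbf 1=0$. Block inversion yields
$$G^{\rm txt}=D^{-1}+D^{-1}RL^\top,\qquad R=DL(E-R^\top D^{-1}R). \tag{8}$$
Applying the second identity to $\mathbf 1$ gives $LE\mathbf 1=0$.

Put $\tilde L=D^{1/2}LE^{1/2}$, $\tilde R=D^{-1/2}RE^{-1/2}$ and $\Sigma=I-\tilde R^\top\tilde R$. Then $0\prec\Sigma\preceq I$ and $\tilde R=\tilde L\Sigma$. Therefore $\tilde L^\top\tilde L=\Sigma^{-2}-\Sigma^{-1}$, and so $\Sigma=g(\tilde L^\top\tilde L)$, where
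$$g(s)=\frac2{1+\sqrt{1+4s}}=\int_0^4\frac{\mu(dt)}{1+ts},\qquad\mu(dt)=\frac1{2\pi}\sqrt{\frac{4-t}t}\,dt.$$
The integral is the standard transform of the Marchenko–Pastur probability law. Define
$$\Phi_t=(E^{-1}+tL^\top DL)^{-1}-\frac{E\mathbf 1\mathbf 1^\top E}{\operatorname{tr}E},\qquad\Phi=\int\Phi_t\,\mu(dt).$$
The matrix $\Phi_t$ is symmetric. Since $LE\mathbf 1=0$, we have $\Phi_t\mathbf 1=0$ and $R=DLE^{1/2}\Sigma E^{1/2}=DL\Phi$. Substituting $L=\kappa B+q\mathbf 1^\top$ and using (8),
$$R=\kappa DB\Phi,\qquad G^{\rm txt}=D^{-1}+\kappa^2B\Phi B^\top. \tag{9}$$

**Step 2: Identify an electrical network.** Fix $t>0$ and an image $y$. Let $f$ be column $y$ of $\Phi_t$, and write $f(u)=\sum_{x\in u}f_x$. Then $\sum_xf_x=0$. Multiplying $f$ by $E^{-1}+tL^\top DL$ shows that, for a constant $U_0$,
$$f_x/E_x+t\kappa^2\sum_{u\ni x}D_uf(u)+U_0=\mathbf 1[x=y]\qquad\text{for all }x.$$
Set $U(\mathrm{root})=U_0$ and $U(u)=U(\mathrm{parent}(u))+t\kappa^2D_uf(u)$. The equation becomes
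$$f_x=E_x\big(\mathbf 1[x=y]-U(\mathrm{leaf}(x))\big).$$

These are Ohm's and Kirchhoff's laws for the following network. The tree edge above $u$ has resistance $t\kappa^2D_u$ and carries upward current $f(u)$. Each image $x$ is a terminal joined to its leaf by conductance $E_x$. Terminal $y$ is held at potential $1$, and all other terminals are held at $0$.

The tree is connected, so the maximum principle gives $U>0$ at every tree node. Hence $f_x<0$ for $x\ne y$, and $c_{xy}:=-\Phi_{xy}>0$. Since $\Phi\mathbf 1=0$, equation (9) gives (3). It also gives $R_{ux}>0$ for $x\in u$ and $R_{uy}<0$ for $y\notin u$.

**Step 3: Pass to inequality constraints.** Put $\Xi=2\sum_u\sum_{x\in u}R_{ux}$. By the signs of $R$ and its zero row sums, every correlation matrix $G$ of margin $\kappa'$ satisfies
$$\operatorname{tr}\Theta G\le\operatorname{tr}\Theta-\kappa'\Xi,\qquad\text{while}\qquad n=\operatorname{tr}\Theta-\kappa\Xi. \tag{10}$$
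For $\kappa'=\kappa$ this says $\operatorname{tr}\Theta(G-G^*)\le0$. By concavity, $G^*$ also maximizes the determinant under (1).

Suppose $\kappa_e<\kappa_*$. By (7), these maximizers have a positive definite limit point $G'$ as $\kappa\uparrow\kappa_e$. For small $s>0$, the matrix $I+(1+s)(G'-I)$ is positive definite and satisfies the equalities with margin $(1+s)\kappa_e$. This contradicts the definition of $\kappa_e$, so $\kappa_e=\kappa_*$. ∎

### C.2 Quantitative Bounds

For an anchor $u$, define its *load*
$$W_u=\sum_{v\in\mathrm{Desc}(u)}D_v+\sum_{x\in u}E_x.$$

**Lemma C.1.** Let $0<\kappa\le\kappa_*/2$. Then:

(a) $\operatorname{tr}\Theta\le2n$;

(b) $\|G^{\rm txt}\|_{\rm op}\le2H$;

(c) $G^*_{uv}\ge\kappa^2/(48W_u^2)$ for every anchor $u$ and $v\in\mathrm{Desc}(u)$.

*Proof.* (a) Taking $\kappa'=\kappa_*$ in (10) and using $\operatorname{tr}\Theta G\ge0$ gives $\Xi\le\operatorname{tr}\Theta/\kappa_*$. Thus $n\ge(1-\kappa/\kappa_*)\operatorname{tr}\Theta$.

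(b) By (3), the block of nodes at one depth is $I-A$ with $A$ entrywise nonnegative and $A\preceq I$. Perron–Frobenius gives $\|A\|_{\rm op}\le1$. There are $H$ such blocks, and the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks.

(c) The diagonal of (9) reads $1-1/D_u=\kappa^2c(u,u^c)$. For $x\in u$ and $y\notin u$, Lemma A.3 gives
$$\kappa=\langle a_u^*-\eta_u,\,z_x^*-z_y^*\rangle\le2\sqrt{1-1/D_u}.$$
Hence $c(u,u^c)\ge1/4$. It remains to show that each image in $u$ receives a share of this cut.

In the network at parameter $t$, hold the terminals outside $u$ at potential $1$ and those inside at $0$. Let $U$ be the potential, $j_x(t)=E_xU(\mathrm{leaf}(x))$ the current into $x\in u$, and $J(t)=\sum_{x\in u}j_x(t)$. By superposition,
$$\int j_x\,d\mu=c(\{x\},u^c),\qquad\int J\,d\mu=c(u,u^c).$$
The function $J$ is an effective conductance, so it is nonincreasing in $t$.

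Each edge below $u$ carries a downward current in $[0,J]$. Therefore $J\le W_uU(u)$ and $U(u)-U(\mathrm{leaf}(x))\le t\kappa^2W_uJ$. For $t\le t_0:=1/(8W_u^2)$, this yields
$$j_x\ge U(\mathrm{leaf}(x))\ge\frac J{2W_u}.$$
Also $\mu([0,t_0])\ge\sqrt{3t_0}/\pi\ge1/(6W_u)$. Since $J$ is nonincreasing,
$$c(\{x\},u^c)\ge\frac{\mu([0,t_0])}{2W_u}\int J\,d\mu\ge\frac1{48W_u^2}.$$
Apply (3) with any $x\in v$. ∎

### C.3 Proof of Theorem 4.2

**Step 1: Discard anchors with large load.** Each diagonal entry of $\Theta$ contributes to at most $H$ loads, so $\sum_uW_u\le2Hn$. Fewer than $\delta n/2$ anchors therefore have $W_u>4H/\delta$. Call the others *light*. At a light anchor, off-branch entries of $G^*$ are negative and descendant entries are at least
$$\gamma:=\frac{\kappa^2\delta^2}{768H^2}.$$

**Step 2: Verify the counting conditions.** Let $\psi$ be the indicator of (1). Set $\epsilon=\delta\gamma^2/(2048H)$ and $r=\epsilon\kappa/8$. The hypothesis on $d$ allows Lemma A.1(a) at radius $r$. It also gives $1/d\le\gamma/4$ and, together with Lemma C.1(a), condition (C3). Condition (C1) follows from (10).

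By (7), $\varphi(3\kappa/2)\ge-n\log4$. Concavity then gives
$$\varphi(\kappa+2r)\ge\varphi(\kappa)-6rn/\kappa.$$
Every Gram matrix within entrywise distance $r$ of the maximizer for margin $\kappa+2r$ satisfies (1). Since $\kappa\le1$, Lemma A.1(a) gives (C2).

**Step 3: Exclude many failures.** Work on the event of Lemma B.1 with $g=G^*$ and threshold $\gamma/2$. Suppose HAS fails at $\delta n$ or more anchors. At least $\delta n/2$ of them are light, and each such $u$ has an index $j$ with $|G_{uj}-G^*_{uj}|\ge\gamma/2$.

Some competitive $\hat G$ then deviates from $G^*$ by at least $\gamma/4$ in all these rows. By (6) and Lemma C.1(b),
$$\frac{\delta n\gamma^2}{32}\le4\cdot2H\cdot4\epsilon n=\frac{\delta n\gamma^2}{64},$$
a contradiction. ∎

### C.4 Proof of Proposition 3.2

Apply Lemma A.1(a) twice in dimension $\lfloor d/2\rfloor$. With a positive definite $S$ of margin $5\kappa/2$ and $r=\kappa/4$, it gives an embedding $(a,z)$ of margin $2\kappa$. With $S=I$, it gives $n$ unit vectors with pairwise inner products in $[-1/4,1/4]$.

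Let each anchor choose one child. The chosen edges partition the non-root nodes into descending paths. Assign each path its own vector $e$ from the second family, and set
$$a'_u=\big(\tfrac12a_u,\ (-1)^{\mathrm{depth}(u)}\tfrac{\sqrt3}2e\big),\qquad z'_x=(z_x,0).$$
This embedding has margin $\kappa$. An anchor has cosine at most $1/4-3/4=-1/2$ with its chosen child. Every off-branch node lies on another path, so its cosine with the anchor is at least $-1/4-3/16>-1/2$. ∎

## D Proofs for the InfoNCE Loss Analysis

The loss is convex in $G$, and
$$\partial\mathcal L/\partial G_{ux}=\beta(Q-P)(u,x),\qquad Q=\tfrac12(Q^{\rm t}+Q^{\rm i}).$$
It is therefore $2\beta$-Lipschitz in $\|\cdot\|_\infty$. We also use
$$\mathrm{KL}(P\|Q^{\rm t})=\sum_{u,x}\big(P\log(P/Q^{\rm t})-P+Q^{\rm t}\big), \tag{11}$$
in which every summand is nonnegative.

Both proofs use a reference solution. Define
$$\Lambda^0_{ux}=\log\Big(1+\frac{2NP(u,x)}{\xi p_u}\Big),$$
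which vanishes for $x\notin u$. Take orthonormal captions, and let $z_x$ be $\beta^{-1}\sum_u\Lambda^0_{ux}a_u$ plus a private orthogonal component that completes it to unit norm. For large $\beta$ this defines a correlation matrix $G^0\succ0$. Direct summation gives
$$Q^{\rm t}=Q^{\rm i}=\frac{p_u/N+2P/\xi}{1+2/\xi}\ge\frac P{1+\xi/2},$$
so $\mathcal L(G^0)\le\xi/2$.

### D.1 Proof of Theorem 4.4

The conditions $N\ge3$ and $N\ge(\log N)^{40}$ imply $\log N\ge200$. Hence $K\ge200H$. We also have $\kappa\le K^{-39}$, $\beta\kappa\le K$ and $M\le HN$. Set
$$\Delta=8H\kappa^2N,\qquad\epsilon=\kappa^7,$$
so that $\tau_0=2\Delta/\xi$ and $3\epsilon n\le\Delta\le n$.

**Step 1: Choose $G^*$ and verify the counting conditions.** Since $0\le\Lambda^0_{ux}\le2\log N$, the matrix $G^0$ is well defined and
$$\log\det G^0\ge N\log(1-4H\kappa^2)\ge-\Delta.$$

In case (U), let $G^*$ maximize the determinant on $\{\mathcal L\le\xi\}$, and let $\psi$ be the indicator of this set. Strict feasibility of $G^0$ gives a Lagrange multiplier $\tau\ge0$. Comparing the Lagrangian at $G^*$ and $G^0$ gives $0\ge\log\det G^*\ge-\Delta+\tau\xi/2$.

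In case (G), put $\tau=\tau_0$, let $G^*$ maximize $\log\det G-\tau\mathcal L(G)$, and set $\log\psi=-\frac{d\tau}2(\mathcal L(G)-\mathcal L(G^*))$. Comparison with $G^0$ gives $\log\det G^*-\tau\mathcal L(G^*)\ge-2\Delta$.

In both cases,
$$\tau\le\tau_0,\qquad\mathcal L(G^*)\le\xi,\qquad\log\det G^*\ge-2\Delta.$$
Stationarity gives (2) with
$$R=\lambda(P-Q),\qquad\lambda=\tau\beta/2\le8K\kappa N. \tag{12}$$
From now on, $Q$, $Q^{\rm t}$ and $Q^{\rm i}$ are evaluated at $G^*$.

Convexity gives $\operatorname{tr}\Theta G-n\le\tau(\mathcal L(G)-\mathcal L(G^*))$. This proves (C1), using complementary slackness in case (U). Also $\operatorname{tr}\Theta=n+2\langle R,L\rangle\le n+4\lambda\le2n$, and the rest of (C3) follows from $d\ge C\beta^{17}$.

For (C2), apply Lemma A.1(a) with $r=\epsilon\xi/(8\beta)$, which the bound on $d$ permits.

- In case (U), take $S=(1-\epsilon/2)G^*+(\epsilon/2)G^0$. Its $r$-neighborhood is feasible, and $\log\det S\ge\log\det G^*-\epsilon n/2$.
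- In case (G), take $S=G^*$. On its $r$-neighborhood, $\frac2d\log\psi\ge-4\lambda r\ge-rn$.

In case (G), condition (C2) and Lemma A.1(b) also give $\tau_0\mathbb E_\pi\mathcal L\le2\Delta+\epsilon n$. This proves the stated bound on the mean loss.

**Step 2: Most images are nearly orthogonal to all others.** Both $G^*$ and every competitive $\hat G$ have log-determinant at least $-5\Delta$. Put $\chi_y=\max_{y'\ne y}|G^*_{yy'}|$, where $y'$ ranges over images, and define $\hat\chi_y$ likewise from $\hat G$. Inequality (6) with reference matrix $I$ bounds both $\sum_y\chi_y^2$ and $\sum_y\hat\chi_y^2$ by $20\Delta\le K\kappa^2N$. Consequently,
$$\frac1N\sum_y\chi_y\le K^{-20},\qquad\frac1N\sum_y\hat\chi_y\le K^{-20}. \tag{13}$$

**Step 3: Most captions put positive weight on their own images.** Use $\rho$ and $\eta_u$ from Lemma A.3. Delete a caption $u$ if any of the following holds:

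1. $\|\rho_u\|_1>K^3\kappa$;
2. $|u|>K^2$;
3. $\chi_x>K^{-18}$ for some $x\in u$;
4. $Q^{\rm t}(u,x)<N^{-1/4}P(u,x)$ for some $x\in u$.

Each of the first three rules deletes at most $N/K$ captions. This follows from Markov's inequality, using $\sum_u\|\rho_u\|_1\le2\lambda$, the bound of $H$ captions per image, and (13). A pair in rule 4 contributes at least $\log N/(8HN)$ to (11), whose total is at most $2\xi$. That rule therefore deletes at most $16\xi HN/\log N$ captions.

Let $\mathcal A$ be the set of remaining captions. For $u\in\mathcal A$, the identity $L=\rho G^{\rm img}$ gives
$$|L_{uy}-\rho_{uy}|\le K^3\kappa\chi_y,\qquad\frac1N\sum_y|L_{uy}|\le2K^{-17}\kappa. \tag{14}$$
By Jensen's inequality, $Z_u:=\frac1N\sum_ye^{\beta L_{uy}}\ge1/e$. For $x\in u$, using $p_u\le|u|/N$,
$$e^{\beta L_{ux}}=\frac{NZ_uQ^{\rm t}(u,x)}{p_u}\ge\frac{N^{3/4}}{eHK^2}\ge N^{2/3}.$$
Thus $L_{ux}\ge2\kappa/3$, and (14) yields
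$$\rho_{ux}\ge\kappa/2\qquad(u\in\mathcal A,\ x\in u). \tag{15}$$

**Step 4: The negative weights contribute little.** By (12), $\rho_{uy}\le0$ for $y\notin u$. Write
$$a_u^*=\eta_u+s_u-m_u,\qquad s_u=\sum_{x\in u}\rho_{ux}z_x^*,\qquad m_u=\sum_{y\notin u}|\rho_{uy}|z_y^*.$$
Put $L^-=\max(-L,0)$ entrywise. For $u\in\mathcal A$,
$$\|m_u\|^2=\langle m_u,s_u\rangle-\langle m_u,a_u^*\rangle\le K^{-12}\kappa^2+\lambda\sum_yQ(u,y)L^-_{uy}.$$

By Chebyshev's association inequality, tilting a probability distribution by $e^{\beta L}$ cannot increase the mean of the nonincreasing function $L^-$. Apply this along the rows of $Q^{\rm t}$. Apply it also along the columns of $Q^{\rm i}$, after dropping the captions outside $\mathcal A$ from the denominator. This gives
$$\sum_yQ^{\rm t}(u,y)L^-_{uy}\le\frac{p_u}N\sum_yL^-_{uy},\qquad\sum_{u\in\mathcal A}Q^{\rm i}(u,y)L^-_{uy}\le\frac{\sum_{u\in\mathcal A}p_uL^-_{uy}}{N\sum_{u\in\mathcal A}p_u}.$$
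By (14), $\sum_{u\in\mathcal A}\sum_yQ(u,y)L^-_{uy}\le2K^{-17}\kappa$. Hence
$$\sum_{u\in\mathcal A}\|m_u\|^2\le K^{-11}\kappa^2N.$$

Delete the at most $N/K$ captions with $\|m_u\|>K^{-5}\kappa$, and call the remaining set $\mathcal A'$. For $u\in\mathcal A'$ and $y\notin u$,
$$L_{uy}=\langle s_u-m_u,z_y^*\rangle\le(K^{-15}+K^{-5})\kappa\le1/\beta,$$
so $Q^{\rm t}(u,y)\le e^2p_u/N$. The columns of $Q^{\rm i}$ sum to $1/N$. Therefore, for every image $y$,
$$\sum_{u\in\mathcal A':\,y\notin u}|\rho_{uy}|\le\frac{\lambda(e^2+1)}{2N}\le K^2\kappa. \tag{16}$$

**Step 5: Pass to competitive matrices.** Fix a competitive $\hat G$, and let $T$ be as in Lemma A.2. Expanding the squared norms gives, for $u\in\mathcal A'$,
$$\|Tm_u\|^2\le\|m_u\|^2+K^3\kappa\sum_{y\notin u}|\rho_{uy}|(\chi_y+\hat\chi_y).$$
By (13) and (16), $\sum_{u\in\mathcal A'}\|Tm_u\|^2\le2K^{-11}\kappa^2N$. By (5) and Lemma A.3, $\sum_u\|(T-I)\eta_u\|^2\le4\epsilon n$. Markov's inequality and (13) now show that all but $3N/K$ captions in $\mathcal A'$ satisfy
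$$\|Tm_u\|\le2K^{-5}\kappa,\qquad\|(T-I)\eta_u\|\le K^{-2}\kappa^2,\qquad\max_{x\in u}\hat\chi_x\le K^{-18}. \tag{17}$$

For distinct $u,v\in\mathcal A'$, define $g_{uv}=\sum_{x\in u\cap v}\rho_{ux}\rho_{vx}$. Suppose both satisfy (17), and expand
$$\hat G_{uv}=\langle T\eta_u,Ta_v^*\rangle+\sum_y\rho_{uy}\langle Tz_y^*,T\eta_v\rangle+\langle T(s_u-m_u),T(s_v-m_v)\rangle.$$
By (4) and Lemma A.3, the first two terms total at most $4\kappa^2/K^2$ in absolute value.

The vectors $Ts_u$ and $T(s_v-m_v)$ have norm at most $K^3\kappa$, by rule 1. The third term is thus within $4\kappa^2/K^2$ of $\langle Ts_u,Ts_v\rangle$, which is within $K^{-12}\kappa^2$ of $g_{uv}$. Hence
$$|\hat G_{uv}-g_{uv}|\le9\kappa^2/K^2. \tag{18}$$

**Step 6: Pass to the sample.** Work on the event of Lemma B.1 for these $g_{uv}$ and the threshold $\kappa^2/K$. Call a pair of distinct captions in $\mathcal A'$ *bad* if $|G_{uv}-g_{uv}|\ge\kappa^2/K$. Take a maximal matching of bad pairs.

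Some competitive $\hat G$ violates (18) on every pair in the matching, because $\kappa^2/K-1/d>9\kappa^2/K^2$. Each pair must then contain a caption failing (17), so the matching has at most $3N/K$ pairs. Deleting their endpoints leaves no bad pair.

In total we have deleted at most
$$\frac{10N}K+\frac{16\xi HN}{\log N}\le\delta N$$
captions. Finally, $g_{uv}=0$ for disjoint captions, and $g_{uv}\ge\kappa^2|u\cap v|/4$ by (15). The theorem follows since $K\ge200$. ∎

### D.2 Proof of Theorem 4.6

Write $\mathcal L=F(\beta L)$, where $L$ is the cross block and $F$ does not depend on $\beta$. Let $\Lambda_\xi$ be the unique matrix of least Frobenius norm in the closed convex set $\{F\le\xi\}$.

**Step 1: Let $\xi\to0$.** Put $t=\log(1/\xi)$. Let $\bar b\in(0,1)$ be the mean entry of $B$, and set $\tilde B=B-\bar b\mathbf 1\mathbf 1^\top$. We claim that $\Lambda_\xi/t\to\tilde B$.

The function $F$ is unchanged by adding a constant to all entries, and $\Lambda^0=tB+O(1)$ is feasible. Hence $\|\Lambda_\xi\|_F\le t\|\tilde B\|_F+O(1)$.

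By Pinsker's inequality, $Q^{\rm t}$ and $Q^{\rm i}$ at $\Lambda_\xi$ both tend to $P$. Matching entries in a common row or column therefore differ by $O(1)$. The root matches every image, so any limit point of $\Lambda_\xi/t$ takes a single value $\alpha$ on all matching pairs. For a nonmatching pair, (11) gives $Q^{\rm t}(u,y)\le2\xi$, so the limiting entry is at most $\alpha-1$.

The mean squared entry of any such matrix is at least $\bar b\alpha^2+(1-\bar b)(1-\alpha)_+^2$. This is minimized only at $\alpha=1-\bar b$, and the minimum is attained only by $\tilde B$. Together with the norm bound, this proves the claim.

For an anchor $u$, a descendant $v$ and an off-branch node $w$,
$$(\tilde B\tilde B^\top)_{uv}-(\tilde B\tilde B^\top)_{uw}=(1-\bar b)|v|+\bar b|w|\ge1.$$
Thus, for all small $\xi$, every such triple satisfies $(\Lambda_\xi\Lambda_\xi^\top)_{uv}>(\Lambda_\xi\Lambda_\xi^\top)_{uw}$.

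**Step 2: Fix $\xi$ and let $\beta\to\infty$.** Let $G^*$ maximize the determinant on $\{\mathcal L\le\xi\}$. Comparison with the matrix having identity diagonal blocks and cross block $\Lambda_\xi/\beta$ gives
$$-\log\det G^*\le\|\Lambda_\xi\|_F^2/\beta^2+O(\beta^{-4}).$$
Since $\operatorname{tr}G^*=n$, the left side equals $\sum_i(\nu_i-1-\log\nu_i)$ over the eigenvalues of $G^*$. Hence $G^*=I+O(1/\beta)$, and
$$-\log\det G^*=\tfrac12\|G^*-I\|_F^2+O(\beta^{-3})\ge\|L\|_F^2+O(\beta^{-3}).$$
The matrix $\beta L$ lies in $\{F\le\xi\}$, so uniqueness of the least-norm point gives $\beta L\to\Lambda_\xi$.

By (2), $G^{\rm txt}-L(G^{\rm img})^{-1}L^\top=D^{-1}$ is diagonal. Therefore
$$\beta^2G^*_{uv}\to(\Lambda_\xi\Lambda_\xi^\top)_{uv}\qquad(u\ne v).$$
For all large $\beta$, it follows that $G^*$ satisfies every HAS inequality strictly, $\operatorname{tr}\Theta\le2n$, and $G^0$ is defined.

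**Step 3: Fix $\beta$ and let $d\to\infty$.** Let $2\gamma>0$ be the smallest gap in these HAS inequalities, and choose $0<\epsilon<\gamma^2/(64n)$. Let $\psi$ be the indicator of $\{\mathcal L\le\xi\}$.

First-order optimality of $G^*$ gives (C1). For large $d$, condition (C3) holds, and (C2) follows from Lemma A.1(a) after mixing $G^*$ with a sufficiently small multiple of $G^0$.

Apply Lemma B.1 with $g=G^*$ to single pairs. On its event, an entry with $|G_{ij}-G^*_{ij}|\ge\gamma$ would give $(\gamma-1/d)^2\le16\epsilon n$ by (6), which is false for large $d$. Hence $\|G-G^*\|_\infty<\gamma$ with probability at least $1-e^{-n\sqrt d}$, and HAS holds exactly. ∎
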